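\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cF}{{\cal F}}
\newcommand{\be}{{\bf e}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}[1]{\par\noindent{\it #1.} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Translation Invariant Spectral Statistics\\ of Unitary Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all translation invariant level statistics that unitary
random matrix ensembles can have after unfolding by the mean density.
The potential is arbitrary and may depend on the size of the matrix. If
the number variance of an interval has a limit that depends only on its
length, then all correlations converge to those of a member of an
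explicit two-parameter family, whose limiting cases include Wigner,
semi-Poisson and Poisson statistics. The sinh kernel of the $q$-Hermite
model is a curve in this family. At the Wigner end it is the whole
family, up to exponentially small terms. Every member occurs at suitable
places in the spectrum of one fixed smooth potential, but only Wigner
statistics can occur on a positive fraction of the spectrum. The largest
fraction on which the sinh kernel with a given parameter $\beta$ can hold
to accuracy $\eps$, over intervals of length at least $1/\eps$, is
asymptotic to $2\pi^2/(\beta\ln(1/\eps))$.
\end{abstract}
\newpage

The eigenvalues of a random Hermitian matrix with weight
$\exp(-\tr V(H))$ form a logarithmic gas in the potential $V$. For a
large class of potentials their correlations, measured in units of the
mean spacing, are those of the Gaussian Unitary Ensemble (GUE)
\cite{Mehta}. Localized and integrable systems have Poisson statistics
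instead, and critical systems have statistics in between. One would like
to know which intermediate statistics an invariant ensemble is able to
describe.

Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN} found that a solvable
potential growing like $[\ln|x|]^2$ leads to the two-level kernel
\begin{equation}\label{sinh}
F_\beta(u-v)=\frac{\beta}{2\pi}\,
\frac{\sin\pi(u-v)}{\sinh(\beta(u-v)/2)},
\end{equation}
which runs from Wigner to Poisson statistics as $\beta$ runs from $0$ to
$\infty$. Blecken, Chen and Muttalib \cite{BCM} arrived at the same
kernel from a second model. They suggested that this transition is
generic, while allowing that there could be several classes of
transition. The kernel has since become a standard model of critical
statistics \cite{KM}. For the solvable potentials, however, it is only an
approximation. There are correlations between the two sides of the
spectrum \cite{CK}, the levels tend to crystallize at large $\beta$
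\cite{BBP}, and the exact bulk kernels contain theta functions and are
only periodic \cite{MCI,Forrester}.

General results on the possible limits of unitary ensembles concern a
linear change of scale. Lubinsky \cite{Lubinsky} related such limits to
de Branges spaces. Eichinger, Luki\'c and Woracek \cite{ELW} classified
those with regularly varying scale for a fixed determinate weight, and
further classes arise from fractal weights \cite{EKLY}. The kernels
obtained in this way are entire, so (\ref{sinh}) is not among them. It
requires a nonlinear unfolding. From another direction, Borodin and
Olshanski \cite{BO} met a two-parameter extension of (\ref{sinh}) in the
representation theory of the infinite symmetric group. They noted that
their ``tail processes'' do not use all the parameter values for which the
kernel defines a point process.

In the present work we first show that a sequence of unitary ensembles
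whose unfolded number variance becomes translation invariant must converge
to one of these tail processes or to one of their limiting cases. No
regularity is assumed of the potentials or of the unfolding. We then show
that every such process occurs. In particular (\ref{sinh}) is an exact
limit for every $\beta$. For small $\beta$ it is the only translation
invariant possibility, up to a correction of order
${\rm e}^{-2\pi^2/\beta}$, and in this sense the transition of \cite{BCM}
is generic for all potentials. Finally we show that translation invariant
statistics other than Wigner's are confined to a vanishing fraction of the
spectrum, and we find the exact asymptotics of that fraction for
(\ref{sinh}).

By an {\it ensemble} $(V,N)$ we mean $N$ levels with joint density
proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$, where
$w={\rm e}^{-V}$. The potential $V$ is measurable, finite on an open
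interval (possibly the whole line) and $+\infty$ outside it, and
$\int(1+x^2)^{N-1}w\,dx<\infty$. Let $p_j$ be the orthonormal polynomials
and $\cK(x,y)=\sum_{j<N}p_j(x)p_j(y)$ the Christoffel--Darboux kernel. The
unfolded variable
\[
u(x)=\int_{-\infty}^x\cK(t,t)w(t)\,dt
\]
ranges over $(0,N)$ and has a continuous increasing inverse $x(u)$. Let
$\be_u\in{\mathbb R}^N$ be the unit vector in the direction of
$(p_j(x(u)))_{j<N}$. The unfolded levels have correlation functions
$\det[K(u_i,u_j)]$ \cite{Mehta}, where
\begin{equation}\label{frame}
K(u,v)=\langle\be_u,\be_v\rangle,\qquad
\int_0^N\be_u\be_u^T\,du=1 .
\end{equation}
Thus $K$ is a projection and $\int K(u,v)^2dv=K(u,u)=1$. The variance of
the number of levels in $[u,v]$ is
\begin{equation}\label{var}
\Sigma(u,v)=v-u-\int_u^v\!\!\int_u^vK(s,t)^2\,ds\,dt ,
\end{equation}
and it is $1$-Lipschitz in each endpoint. For an interval $I$ we write
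$K_I$ for the operator with kernel $K$ on $L^2(I)$, and similarly for
other kernels.

Consider any ensembles $(V_n,N_n)$ and origins $c_n$ with $c_n\to\infty$
and $N_n-c_n\to\infty$. Let $K_n$ and $\Sigma_n$ be the kernel and the
number variance with $u$ measured from $c_n$. We call the sequence {\it
homogeneous} if $\Sigma_n(u,v)$ converges, for all $u<v$, to a function of
$v-u$.

The family $\cF$ of possible limits has two parts. The first consists of
the kernels
\begin{equation}\label{family}
F(s)=\frac{\beta\sin\omega s}{2\omega\sinh(\beta s/2)},\qquad
\beta>0,\quad\omega^2>-\frac{\beta^2}4,
\end{equation}
with $\omega$ real or imaginary ($\omega=0$ is understood as a limit),
subject to
\begin{equation}\label{band}
-1\le\kappa\le1,\qquad
\kappa=\cosh\frac{2\pi\omega}\beta-\frac\pi\omega\sinh\frac{2\pi\omega}\beta .
\end{equation}
The second consists of the limiting cases
\begin{equation}\label{edge}
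F(s)=\frac{\sin\pi s}{\pi s}\qquad\mbox{and}\qquad
F(s)={\rm e}^{-\alpha|s|},\quad 2\le\alpha\le\infty .
\end{equation}
The exponential kernels give renewal processes \cite{Macchi}. For
$\alpha=2$ the spacing density is $4s{\rm e}^{-2s}$, which is semi-Poisson
statistics \cite{BGS}. For $\alpha=\infty$ we mean $F(0)=1$ and $F=0$
elsewhere, which is Poisson statistics. The kernel (\ref{sinh}) has
$\omega=\pi$ and $\kappa={\rm e}^{-2\pi^2/\beta}$, so it belongs to $\cF$
for every $\beta$.

Whether or not (\ref{band}) holds, the Fourier transform
$\hat F(k)=\int F(s){\rm e}^{-iks}ds$ of (\ref{family}) is
\cite[Sec.~4]{BO}
\begin{equation}\label{ft}
\hat F(k)=\frac{g}{g+\kappa+\cosh(2\pi k/\beta)},\qquad
g=\frac\pi\omega\sinh\frac{2\pi\omega}\beta>0 .
\end{equation}
Each pair $g>0$, $\kappa\ge-1$ comes from exactly one pair
$(\beta,\omega^2)$, which depends on it continuously: $g+\kappa$ fixes
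$\omega^2/\beta^2$, and then $g$ fixes $\beta$. The tail process of
\cite{BO} with parameters $z,z'$ has $g=2\sin\pi z\sin\pi z'$ and
$\kappa=\cos\pi(z+z')$. As $(z,z')$ runs over the principal and
complementary series, these values fill exactly the region (\ref{band}).

\stat{Theorem 1}{For every homogeneous sequence of ensembles there is
$F\in\cF$ such that $K_n(u,v)\to F(u-v)$. The convergence is in
$L^2_{\rm loc}$ in the Poisson case and locally uniform in all other
cases. Hence all correlation functions converge in $L^1_{\rm loc}$, and
the unfolded levels converge in distribution to the determinantal process
with kernel $F(u-v)$.}

The difficulty is that nothing is known about the unfolding maps, which
need not converge under any normalization. We shall recover their
cross-ratios from the kernel. By Gauss quadrature \cite{Chihara} there are
$N$ distinct real {\it nodes} $z_i$ and masses $\mu_i>0$ with
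$\int fw\,dx=\sum_i\mu_if(z_i)$ for $\deg f\le2N-2$. (If the moment of
order $2N-1$ diverges, assign it any value.) Lagrange interpolation then
gives
\begin{equation}\label{quad}
\cK(x,y)=P(x)P(y)\sum_{i=1}^N\frac{\sigma_i}{(x-z_i)(y-z_i)},
\end{equation}
where $P(x)=\prod_i(x-z_i)$ and $\sigma_i=1/(\mu_iP'(z_i)^2)$. Below we
abbreviate $K_{ij}=K(u_i,u_j)$ and $x_{ij}=x(u_j)-x(u_i)$.

\stat{Lemma 1}{(i) For $u_1<u_2<u_3<u_4$,
\begin{equation}\label{ptolemy}
K_{13}K_{24}=rK_{12}K_{34}+(1-r)K_{14}K_{23},\qquad
r=\frac{x_{12}x_{34}}{x_{13}x_{24}} .
\end{equation}
(ii) Let $I\subset(0,N)$ be a compact interval and $L$ the kernel of
$K_I(1-K_I)^{-1}$. Then $L>0$ on $I\times I$, and
$L_{13}L_{22}\le L_{12}L_{23}$ for $u_1\le u_2\le u_3$ in $I$.}

\pf{Proof} By (\ref{quad}), $(y-x)\cK(x,y)=Q(x)P(y)-P(x)Q(y)$ for a
polynomial $Q$. The numbers $A_{ij}=x_{ij}K_{ij}$ are therefore the minors
of a $2\times4$ matrix, and $A_{13}A_{24}=A_{12}A_{34}+A_{14}A_{23}$.
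Dividing by $x_{13}x_{24}=x_{12}x_{34}+x_{14}x_{23}$ gives (i).

Put $J=x(I)$ and $T_I=\int_I\be_u\be_u^Tdu$. The Gram matrix of the $p_j$
for the weight $w1_{J^c}$ is $1-T_I$. It is positive definite, and
\[
L(u,v)=\langle\be_u,(1-T_I)^{-1}\be_v\rangle
=\frac{\cL(x,y)}{\sqrt{\cK(x,x)\cK(y,y)}},\qquad x=x(u),\ y=x(v),
\]
where $\cL$ is the Christoffel--Darboux kernel of $w1_{J^c}$. Suppose that
$\cL(x,y)=0$ with $x,y\in J$, and write $\cL(t,y)=(t-x)f(t)$. The
reproducing property, applied to $(t-y)f(t)$, gives
$\int_{J^c}(t-x)(t-y)f(t)^2w(t)\,dt=0$. This is impossible, since
$(t-x)(t-y)>0$ off $J$. So $\cL>0$ on $J\times J$ by continuity.

Next, $\cL(x,z)-\cL(x,y)\cL(y,z)/\cL(y,y)$ is the reproducing kernel of
the polynomials of degree less than $N$ that vanish at $y$. It equals
$(x-y)(z-y)$ times the Christoffel--Darboux kernel of order $N-1$ for the
weight $(t-y)^2w1_{J^c}$. That kernel is nonnegative on $J\times J$ by the
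same argument, and $(x-y)(z-y)\le0$ when $x\le y\le z$.\done

If $u_1\le u_2\le u_3$ and $\delta=u_3-u_1\le1/2$, take $I=[u_1,u_3]$.
Then $\|T_I\|\le\delta$, so $|L-K|\le2\delta$. Since $L_{22}\ge1$, the
lemma gives $|K_{13}|\le|K_{12}K_{23}|+8\delta$, and hence
\begin{equation}\label{short}
K_{13}\ge-2\delta,\qquad K_{13}^2\le K_{12}^2K_{23}^2+16\delta .
\end{equation}

\pf{Proof of Theorem 1} We first show that either the limit is Poisson or
the kernels are equicontinuous. Since $K_n^2$ is symmetric, its integrals
over rectangles are linear combinations of the integrals in (\ref{var}).
As $0\le K_n^2\le1$, homogeneity implies that $K_n^2$ converges weakly to
a function $Y(u-v)$. Using (\ref{short}) twice,
\[
K_n(u,v)^2\le K_n(u',v')^2+32(v-u)
\qquad\mbox{if }u\le u'\le v'\le v\le u+\tfrac12 .
\]
Let $0<s'<s''<1/2$ be Lebesgue points of $Y$, and let $u_n\to u$,
$v_n\to v$ with $s'<v-u<s''$. Compare $[u_n,v_n]$ with intervals of length
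near $s'$ inside it and of length near $s''$ around it, and average over
those intervals. This gives
\begin{equation}\label{sandwich}
\begin{split}
\liminf K_n(u_n,v_n)^2&\ge Y(s'')-32s'',\\
\limsup K_n(u_n,v_n)^2&\le Y(s')+32s'' .
\end{split}
\end{equation}
In particular $Y(s'')\le Y(s')+64s''$, so $Y(s)$ has a limit $y_0$ as
$s\downarrow0$ through Lebesgue points. Both limits in (\ref{sandwich})
are close to $y_0$ when $v-u>0$ is small. Now (\ref{short}) gives
$y_0\le y_0^2$, so $y_0$ is $0$ or $1$.

Suppose $y_0=0$, and fix $m$. If $h>0$ is small, then for each $u$ and all
large $n$ the vectors $\be_{u+jh}$, $1\le j\le m$, have pairwise inner
products at most $1/m$ in modulus. Their Gram matrix has norm at most $2$,
so $\sum_jK_n(u+jh,v)^2\le2$ for all $v$. By Fatou's lemma
$\sum_jY(s+jh)\le2$ almost everywhere. Letting $h\to0$ in $L^1_{\rm loc}$
gives $Y\le2/m$. Hence $Y=0$, and $K_n\to0$ in $L^2_{\rm loc}$. This is
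the Poisson case.

Suppose from now on that $y_0=1$. The first inequality in (\ref{sandwich})
holds also for $u=v$. With the first inequality in (\ref{short}), it shows
that $|\be_{u_n}-\be_{v_n}|^2=2-2K_n(u_n,v_n)\to0$ whenever $u_n$ and
$v_n$ have the same finite limit. So the $K_n$ are equicontinuous on
compact sets, and we pass to a locally uniformly convergent subsequence.
The square of the limit is constant on each line $u-v={\rm const}$, and by
continuity so is the limit itself. Call it $F(u-v)$. Then $F$ is real,
even and continuous, and (\ref{frame}) gives $F(0)=1$, $\int F^2\le1$ and
$0\le\hat F\le1$. By Bochner's theorem $\hat F/2\pi$ is a probability
density, so $|F(s)|<1$ for $s\ne0$.

We next determine the cross-ratios of the unfolding. The numbers
$F(3^{-m})$ tend to $1$ without reaching it. Hence $F(h)\ne0$ and
$F(h)\ne F(3h)$ for infinitely many $h=3^{-m}$. Fix such an $h$, and let
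$x_j$ be the point of the $n$th ensemble with unfolded coordinate $jh$. By
(\ref{ptolemy}), the cross-ratio $r$ of any four consecutive $x_j$ tends to
\[
R=\frac{F(2h)^2-F(h)F(3h)}{F(h)^2-F(h)F(3h)} .
\]
Along a further subsequence, the limits
$\rho_j=\lim(x_j-x_{j-1})/(x_{j+1}-x_{j-1})$ exist in $[0,1]$ for all
$j\in{\mathbb Z}$ and all such $h$. They satisfy
\[
\rho_j(1-\rho_{j+1})=R\qquad(j\in{\mathbb Z}).
\]

If $R>0$, then $0<\rho_j<1$ and
$\rho_j-\rho_{j+1}=\rho_j+R/\rho_j-1\ge2\sqrt R-1$. This forces $R\le1/4$,
the classical bound for a constant chain sequence \cite{Chihara}. Write
$1/R=4\cosh^2(\beta h/2)$ with $0\le\beta<\infty$. After an affine
normalization the $x_j$ converge to a strictly increasing sequence. Its
consecutive cross-ratios are those of the sequence ${\rm e}^{\beta hj}$,
or of the sequence $j$ if $\beta=0$. A M\"obius map that matches three
consecutive terms of the two sequences therefore matches all terms. So for
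any four points of $h{\mathbb Z}$ with successive gaps $a,b,c$, the
cross-ratio in (\ref{ptolemy}) tends to
\begin{equation}\label{rbeta}
r_\beta=\frac{S(a)S(c)}{S(a+b)S(b+c)},\qquad
S(s)=\frac2\beta\sinh\frac{\beta s}2 ,
\end{equation}
where $S(s)=s$ if $\beta=0$.

If $R=0$, then $\rho_j>0$ implies $\rho_{j+1}=1$. Given $i<j<k<l$, either
$\rho_m=0$ for all $m\le j$, or $\rho_m=1$ for all $m\ge k$. In the first
case $(x_j-x_i)/(x_k-x_i)\to0$, and in the second
$(x_l-x_k)/(x_l-x_j)\to0$. All cross-ratios on $h{\mathbb Z}$ thus tend to
zero, and we put $\beta=\infty$, $r_\infty=0$.

The lattices $h{\mathbb Z}$ are nested, and $r_\beta$ for three equal gaps
determines $\beta$. So $\beta$ does not depend on $h$. By continuity, for
all $a,b,c>0$,
\begin{equation}\label{funct}
F(a+b)F(b+c)=r_\beta F(a)F(c)+(1-r_\beta)F(b)F(a+b+c).
\end{equation}
If $\beta=\infty$, letting $b\to0$ gives $F(a)F(c)=F(a+c)$. Thus
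$F(s)={\rm e}^{-\alpha|s|}$, and $\hat F(0)=2/\alpha\le1$ puts $F$ in
$\cF$. If $\beta<\infty$, (\ref{funct}) says that the odd function $G=FS$
satisfies
\[
G(u_3-u_1)G(u_4-u_2)=G(u_2-u_1)G(u_4-u_3)+G(u_4-u_1)G(u_3-u_2)
\]
for ordered $u_i$, and so by antisymmetry for all real $u_i$. Fixing
$u_1,u_2$ with $G(u_2-u_1)\ne0$, we see that the translates of $G$ span a
space of dimension at most two. Translations act on this space as a
continuous matrix group, so it consists of smooth functions and is closed
under differentiation. It is spanned by the odd function $G$ and the even
function $G'$, and $G'(0)=1$. Hence $G''=-\omega^2G$ with $\omega^2$ real,
and $F(s)=\sin\omega s/(\omega S(s))$. Since $F\in L^2$, we have
$\omega^2>-\beta^2/4$.

It remains to restrict $\omega$. For $\beta>0$, the bound $\hat F\le1$ and
(\ref{ft}) give $\kappa\ge-1$. For $\beta=0$ we may take $\omega>0$; then
$\hat F=(\pi/\omega)1_{[-\omega,\omega]}$, so $\omega\ge\pi$. Suppose that
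$\kappa>1$ in the first case, or $\omega>\pi$ in the second. Then
$\sup\hat F<1$. The kernel of an operator $A(1-A)^{-1}$ is
\begin{equation}\label{resolvent}
A(u,v)+\langle A(u,\cdot),(1-A)^{-1}A(\cdot,v)\rangle .
\end{equation}
Apply this to the restriction of $K_n$ to $[-T,T]$. Let $n\to\infty$, when
the resolvents converge in norm, and then $T\to\infty$, when they converge
strongly. The kernels converge pointwise to $L(u-v)$, where
$\hat L=\hat F/(1-\hat F)$, and Lemma 1(ii) gives $L\ge0$. In the first
case, however, $\hat L=g/(\kappa+\cosh(2\pi k/\beta))$ and
$\kappa=\cosh(2\pi\omega'/\beta)$ with $\omega'>0$. By (\ref{ft}), $L$ is
a nonzero multiple of $\sin\omega's/\sinh(\beta s/2)$. In the second case
it is a nonzero multiple of $\sin\omega s/s$. Both change sign, a
contradiction. Thus $F\in\cF$.

Finally, $F$ is analytic on $s>0$ and positive near $0$, so it is
determined by $F^2=Y$. The whole sequence therefore converges. All
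correlation functions are bounded by $1$, so their convergence implies
convergence in distribution.\done

The region (\ref{band}) is very thin at the Wigner end. With
$y=\pi\omega/\beta$, the condition $\kappa\ge-1$ reads
$(\tanh y)/y\le\beta/\pi^2$. For small $\beta$ it forces $\omega$ to be
real, say positive, and $y$ to be large. Then (\ref{band}) reads
$\tanh y\le\omega/\pi\le\coth y$. It follows that $y=\pi^2/\beta+o(1)$ and
\begin{equation}\label{generic}
\omega=\pi+O({\rm e}^{-2\pi^2/\beta})\qquad(\beta\to0).
\end{equation}
So every translation invariant transition away from the GUE agrees with
(\ref{sinh}) to all orders in $\beta$.

We now show that no member of $\cF$ can be removed from Theorem 1, even if
the potential is required to be smooth and independent of $N$.

\stat{Theorem 2}{There is a $C^\infty$ potential
$V:{\mathbb R}\to{\mathbb R}$, whose weight has finite moments of all
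orders, with the following property. For every $F\in\cF$ there are origins
$c_N$ for which the ensembles $(V,N)$, $N\to\infty$, form a homogeneous
sequence with limit $F$.}

\pf{Proof} Let $\Sigma_F(s)=s-\int_0^s\!\int_0^sF(u-v)^2du\,dv$. Call $F$
{\it attainable} if the following holds for every finite
$U\subset{\mathbb R}$ and every $\eps>0$. There are a smooth weight
$w\ge0$ with compact support in ${\mathbb R}\setminus\{0\}$, a number of
levels $N$, and an increasing map $\xi:U\to(0,\infty)$ such that, for
$u<v$ in $U$, the number of levels in $[\xi(u),\xi(v)]$ has mean within
$\eps$ of $v-u$ and variance within $\eps$ of $\Sigma_F(v-u)$. Pointwise
limits of attainable kernels are attainable.

First let $\kappa=\cos\pi\gamma$ with $0<\gamma<1$. We place a reservoir
of $N$ wells on the negative axis, so that each positive level leaves one
well empty. This particle--hole description of a polynomial ensemble is
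borrowed from \cite{BO2}. Put
\[
M(x,y)=\int_0^\infty\frac{t^\gamma\,dt}{(x+t)(y+t)}
=\frac\pi{\sin\pi\gamma}\,\frac{x^\gamma-y^\gamma}{x-y},\qquad
d\nu=\frac g{2\pi^2}\,x^{-\gamma}dx .
\]
In the variable $u=\beta^{-1}\ln x$, the operator $M$ on $L^2(\nu)$
becomes convolution with
\[
L(s)=\frac{g\beta}{2\pi\sin\pi\gamma}\,
\frac{\sinh(\gamma\beta s/2)}{\sinh(\beta s/2)},\qquad
\hat L(k)=\frac g{\kappa+\cosh(2\pi k/\beta)},
\]
so that $\hat L/(1+\hat L)=\hat F$. Let
$J=[{\rm e}^{-\beta T},{\rm e}^{\beta T}]$. Approximate $M$ uniformly on
$J\times J$ by a Riemann sum
$M'(x,y)=\sum_{i\le N}\sigma_i/((x-z_i)(y-z_i))$ with $z_i<0$ and
$\sigma_i>0$. Define $P$ and $\mu_i$ as in (\ref{quad}), and take $N$
levels with the measure
\[
\sum_i\mu_i\delta_{z_i}+P(x)^{-2}1_J(x)\,d\nu(x)
\]
in place of $w\,dx$. The Christoffel--Darboux kernel of the atomic part is
$P(x)P(y)M'(x,y)$. As in Lemma 1(ii), the correlation operator on $J$ is
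therefore $M'(1+M')^{-1}$, acting on $L^2(J,\nu)$. Refine the Riemann sum
and then let $T\to\infty$. By (\ref{resolvent}) with $A=-M'$, the
correlation kernel in the variable $u$ converges pointwise and boundedly
to $F(u-v)$. The means and variances thus converge, with
$\xi(u)={\rm e}^{\beta u}$. Convolving the measure with a narrow smooth
bump changes them as little as we wish. So $F$ is attainable.

The remaining members of $\cF$ are limits of these. For $\kappa=\pm1$ use
continuity in $(g,\kappa)$. For the sine kernel take $\omega=\pi$ and
$\beta\to0$. For $2<\alpha<\infty$ take $\omega=i(\beta/2-\alpha)$ and
$\beta\to\infty$. Then $F\to{\rm e}^{-\alpha|s|}$, and (\ref{band}) holds
because
\[
\kappa=-1+\Bigl(\frac{2\pi\alpha}\beta\Bigr)^2
\Bigl(\frac12-\frac1\alpha+o(1)\Bigr).
\]
Lastly let $\alpha\to2$ or $\alpha\to\infty$.

We now join these examples into one potential. Choose $F^{(k)}\in\cF$ so
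that every member of $\cF$ is the pointwise limit of a subsequence. Let
$(w_k,N_k,\xi_k)$ attain $F^{(k)}$ with
$U=2^{-k}{\mathbb Z}\cap[-k,k]$ and $\eps=2^{-k}$. Put
$n_k=N_1+\dots+N_k$, $W_1=w_1$, $\Lambda_1=1$ and
\[
W_{k+1}(x)=W_k(x)+x^{-2n_k}w_{k+1}(x/\Lambda_{k+1})+\eps_kb_k(x),
\]
where $b_k\ge0$ is smooth and is positive exactly on $k-2<|x|<k$. For the
rest of the proof we label ensembles by their weights.

Take first $\eps_k=0$ and $N\le n_{k+1}$, and let
$\Lambda=\Lambda_{k+1}\to\infty$. The configurations with $j$ levels in
the support of the new term have total mass
$(C_j+o(1))\Lambda^{2j(N-n_k)-j^2}$, with $C_j>0$. Hence
$j=\max(N-n_k,0)$ with probability tending to one. When there are $n_k$
old levels, they act on each new level $x$ by the factor
$x^{2n_k}(1+o(1))$. So $(W_{k+1},N)$ approaches, in total variation, the
independent union of $(W_k,N-j)$ and the dilation by $\Lambda$ of
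$(w_{k+1},j)$.

Choose $\Lambda_{k+1}$ large and then $\eps_k>0$ small so that three
conditions hold. The total variation error is at most
$2^{-k}n_{k+1}^{-2}$ for all $N\le n_{k+1}$. The dilated support of
$w_{k+1}$ and the points $\Lambda_{k+1}\xi_{k+1}(u)$ exceed in modulus all
the earlier supports and points. The added terms contribute at most
$2^{-k}$ to each absolute moment of order less than $k$. Then
$W=\lim W_k$ is smooth and positive and has finite moments. Put
$V=-\ln W$.

Let $N\ge n_k$. The ensemble $(W,N)$ is the limit in total variation of
$(W_m,N)$. We descend through the ensembles $(W_m,\min(N,n_m))$, $m\ge k$,
and finally to the dilated $(w_k,N_k)$. Step $m$ changes the mean and
variance of the count in $[\Lambda_k\xi_k(u),\Lambda_k\xi_k(v)]$ by
$O(2^{-m})$. In $(W,N)$ these are therefore $v-u+O(2^{-k})$ and
$\Sigma_{F^{(k)}}(v-u)+O(2^{-k})$. Given $F$, choose $k=k(N)\to\infty$
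with $n_k\le N$ and $F^{(k)}\to F$, and let $c_N$ be the unfolded position
of $\Lambda_k\xi_k(0)$. The Lipschitz property of (\ref{var}) gives
$\Sigma_N(u,v)\to\Sigma_F(v-u)$ for all $u<v$. The sequence is homogeneous
with $Y=F^2$, so its limit in Theorem 1 is $F$.\done

In this construction almost all the levels lie in the reservoir. We show
next that this cannot be avoided. Fix $\beta>0$, and call a compact
interval $I\subset(0,N)$ {\it $\eps$-critical} if $|I|\ge1/\eps$ and
$|K(u,v)-F_\beta(u-v)|\le\eps$ on $I\times I$. Let $f_\beta(\eps)$ be the
supremum, over all ensembles of all sizes, of the fraction of $(0,N)$ that
can be covered by disjoint $\eps$-critical intervals.

\stat{Theorem 3}{(i) Take any ensembles with $N_n\to\infty$, and choose
the origin $c_n$ uniformly at random in $(0,N_n)$. Every subsequential
limit in distribution of the random functions $\Sigma_n(u,v)$ is, almost
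surely, either the GUE number variance or not a function of $v-u$.

(ii) For each fixed $\beta>0$, as $\eps\to0$,
\begin{equation}\label{fraction}
f_\beta(\eps)=(1+o(1))\,\frac{2\pi^2}{\beta\ln(1/\eps)} .
\end{equation}}

The limits in (i) are taken in the locally uniform topology, and they
exist by the Lipschitz property. Both parts follow from a bound on the
total number of appreciable eigenvalues of the operators $K_I$.

\stat{Lemma 2}{Let $I_1,\dots,I_M\subset(0,N)$ be compact intervals with
disjoint interiors, let $\nu_j$ be the number of nodes in $x(I_j)$, and
let $p\ge1$ be an integer. There are integers $m_j$ with
\[
\sum_jm_j\le N+\sum_j\nu_j+160\pi pM
\]
such that the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $K_{I_j}$
satisfy $\sum_{i>m_j}\lambda_i\le4^{-p}|I_j|$.}

\pf{Proof} Let $E$ be the set of endpoints of the intervals $J_j=x(I_j)$.
For $J_j=[a,b]$ put $\tau(z)=(z-a)/(z-b)$, which is negative inside $J_j$
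and positive outside. Call a node $z\notin J_j$ {\it private} to $J_j$ if
$\tau(d)/\tau(z)\notin[\frac12,2]$ for all $d\in E\setminus\{a,b\}$.

A node is private to at most one interval. To see this, send it to
infinity by a M\"obius map. The cross-ratio $\tau(d)/\tau(z)$ becomes
$(d-a)/(d-b)$, and the condition says that each $d$ is at distance less
than $b-a$ from $[a,b]$. So in this coordinate $J_j$ is strictly longer
than every other interval that does not contain the node.

Let $E_j$ be a maximal subset of $E\setminus\{a,b\}$ on which any two
values of $\tau$ differ by a factor of at least $2$. At the nodes outside
$J_j$ that are not private to it, the values of $\tau$ are covered by
$4|E_j|$ intervals of the form $[\tau_0/2,\tau_0]$. For $\tau(z)$ in such
an interval and $x$ inside $J_j$ we use the multipole expansion \cite{GR}
\[
\frac1{x-z}=\frac{b-a}{(x-b)(z-b)}\sum_{m\ge0}
\frac{(\tau_0-\tau(z))^m}{(\tau_0-\tau(x))^{m+1}} .
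\]
Its first $p$ terms have relative error at most $2^{-p}$. By (\ref{quad}),
in a suitable orthonormal basis $\be_u$ is proportional to
$(\sqrt{\sigma_i}/(x(u)-z_i))_i$. Keep the coordinates of the nodes in
$J_j$ and of the private nodes, and truncate the expansion for the others.
This places every $\be_u$, $u\in I_j$, within $2^{-p}$ of a fixed subspace
of dimension at most
\[
m_j=\nu_j+\#\{\mbox{nodes private to }J_j\}+4p|E_j| .
\]
The trace of $T_{I_j}$ on the orthogonal complement is at most
$4^{-p}|I_j|$. Since $T_{I_j}$ and $K_{I_j}$ have the same nonzero
eigenvalues, the eigenvalue bound follows.

It remains to show that $\sum_j|E_j|\le40\pi M$. We may assume
$|E|\ge3$. In the hyperbolic upper half plane, the ideal polygon with
vertex set $E$ has area $\pi(|E|-2)\le2\pi M$, and each $J_j$ gives one of
its sides. In the coordinate $\tau$ this side is the imaginary axis. For
$d\in E_j$ and $t=\tau(d)$, the polygon contains the ideal triangle
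$(0,t,\infty)$, and so contains the box
\[
0<{\rm Re}\,\zeta<t/10,\qquad t<{\rm Im}\,\zeta<2t ,
\]
which has area $1/20$. Points of the box are within $0.1$ of the imaginary
axis, and further than $0.4$ from the other two sides of the triangle.
Their unique nearest side of the polygon is thus the one given by $J_j$,
so boxes with different $j$ are disjoint. Boxes with the same $j$ are
disjoint by the choice of $E_j$. Comparing areas completes the proof.\done

\pf{Proof of Theorem 3} For $0<t<1$ put
$\Phi_t(I)=\sum_i\min(\lambda_i,t)=|I|-\tr(K_I-t)_+$ if $I\subset(0,N)$,
and $\Phi_t(I)=0$ otherwise. Apply Lemma 2 to consecutive intervals of
length $\ell$, for which $M\le N/\ell$ and $\sum\nu_j\le N+M$. Averaging
over their common shift gives
\[
{\mathbb E}\,\Phi_t([c_n,c_n+\ell])/\ell\le t\,(2+504p/\ell)+4^{-p}.
\]
By Skorokhod's theorem we may assume, along a further subsequence, that
$(\Sigma_n,c_n/N_n)$ converges almost surely. The limit of $c_n/N_n$ lies
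in $(0,1)$ almost surely. Put
\[
Z_t=\inf_{\ell\in{\mathbb N}}\,\liminf_{n}\,\Phi_t([c_n,c_n+\ell])/\ell .
\]
Fatou's lemma gives ${\mathbb E}Z_t\le2t$, and a second use of it gives
$\liminf_mmZ_{1/m}<\infty$ almost surely.

On the event that $\lim\Sigma_n$ is a function of $v-u$, Theorem 1 gives
$K_n\to F\in\cF$ in Hilbert--Schmidt norm on each $I=[0,\ell]$. Regard $F$
as a convolution operator. The inequality $F-t\le(F-t)_+$ implies
$\tr(F_I-t)_+\le(\ell/2\pi)\int(\hat F-t)_+$, so
\[
Z_t\ge1-\frac1{2\pi}\int(\hat F-t)_+\,dk .
\]
The right side is $1$ in the Poisson case and
$(2\pi)^{-1}\int\min(\hat F,t)\,dk$ otherwise. Apart from the Poisson and
sine kernels, every member of $\cF$ has $\hat F>0$ on the whole line.
Hence $Z_t/t\to\infty$ as $t\to0$ unless $F$ is the sine kernel. This
proves (i).

For the upper bound in (ii), put $H=\ln(1/\eps)$, $\ell=H^2$,
$t=\eps\ell$ and $p=\lceil H\rceil$. Cut the $\eps$-critical intervals
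into $M$ intervals $I_j$ of length $\ell$, discarding at most a fraction
$\eps\ell$ of their length. Distinct nodes satisfy $\cK(z_i,z_k)=0$,
whereas $F_\beta>\eps$ on $[0,\frac12]$ for small $\eps$. Hence
$\nu_j\le2\ell+1$.

By (\ref{ft}), $\hat F_\beta\ge4t$ on an interval $[-k_0,k_0]$ with
$k_0\sim\beta H/2\pi$. So $F_\beta\ge4tB$ as operators on $L^2(I_j)$,
where $B$ has kernel $\sin k_0(u-v)/\pi(u-v)$. We have $0\le B\le1$ and
$\tr B^2\sim\tr B=k_0\ell/\pi$, and at least $2\tr B^2-\tr B$ eigenvalues
of $B$ exceed $1/2$. On $I_j$ the operators $K$ and $F_\beta$ differ by at
most $t$ in norm, so at least as many eigenvalues of $K_{I_j}$ exceed $t$.
Since $4^{-p}\ell\le t$, this number is at most $m_j$. Lemma 2 now gives
\[
(1-o(1))\,M\ell\,\frac{\beta H}{2\pi^2}\le N+M(2\ell+1+160\pi p).
\]
The last term is $O(M\ell)$, and the upper bound follows.

The lower bound is attained by a relative of the $q$-Laguerre potential of
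\cite{BCM},
\begin{equation}\label{model}
V(x)=\sum_{j=0}^{N-1}\ln\bigl[1+2q^jx\cos\theta+q^{2j}x^2\bigr],\qquad
q={\rm e}^{-h},\quad\theta=\frac{\pi h}\beta ,
\end{equation}
with $h>0$ small. Here $w$ is proportional to $|D(x)|^{-2}$, where
$D(x)=\prod_{j<N}(x+{\rm e}^{jh+i\theta})$ has all its zeros in the lower
half plane. For any such polynomial of degree $N$, the reproducing kernel
of the polynomials of degree less than $N$ is given by \cite{dB}
\[
\cK(x,x')\sqrt{w(x)w(x')}
=\frac{\sin(\varphi(x)-\varphi(x'))}{\pi(x-x')},\qquad
\varphi=-\arg D .
\]
Thus $u=\varphi/\pi$ up to a constant. On the positive axis, with
$x={\rm e}^y$, we obtain
\begin{gather*}
K(u,v)=\frac{\sqrt{y'(u)y'(v)}\,\sin\pi(u-v)}
{2\pi\sinh((y(u)-y(v))/2)},\\
\frac{du}{dy}=\frac1{2\pi}\sum_{j=0}^{N-1}
\frac{\sin\theta}{\cosh(y-jh)+\cos\theta}.
\end{gather*}
The term $j=0$ has Fourier transform $\sinh\theta k/\sinh\pi k$. By
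Poisson summation, the sum over all $j\in{\mathbb Z}$ equals
\[
\frac1\beta+\frac2h\sum_{m\ge1}
\frac{\sinh(2\pi^2m/\beta)}{\sinh(2\pi^2m/h)}\cos\frac{2\pi my}h
=\frac1\beta+O(\eta),\qquad\eta=h^{-1}{\rm e}^{-2\pi^2/h}.
\]
The added terms contribute at most $\eta$ on $T\le y\le Nh-T$, with $T$
independent of $N$. On this range $y'(u)=\beta(1+O(\eta))$. Since
$s\frac d{ds}(s/\sinh s)$ is bounded, it follows that
$K(u,v)=F_\beta(u-v)+O(\eta)$ uniformly there, with a constant depending
only on $\beta$. As $N\to\infty$ the range covers a fraction
$(1+O(\eta))h/\beta$ of $(0,N)$. We can make the error at most $\eps$ with
$h\sim2\pi^2/H$, and this proves (\ref{fraction}).\done

These results give direct tests of a proposed intermediate statistics. The
slope of the number variance, $\chi=1-\int F^2$, is positive for every
member of $\cF$ except the sine kernel. A homogeneous sequence with a
complete correlation hole, $\chi=0$, therefore has all the correlations of
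the GUE. Several familiar two-level functions lie outside the family, and
so are not homogeneous limits for any choice of potentials. Among them are
those of a GUE spectrum with randomly missing levels ($\beta=0$,
$\omega>\pi$) and of the finite temperature Fermi gas of \cite{MNS}, whose
$\hat F$ has Gaussian decay.

The theorems concern unitary symmetry, and ensemble averages at a given
place in the spectrum. They do not classify the statistics obtained by
averaging a periodic or irregular structure over the spectrum, and they do
not derive (\ref{sinh}) from a microscopic Hamiltonian. They do imply, by
Theorem 3, that a disordered system whose limiting number variance is
translation invariant and different from the GUE one, on a positive
fraction of its levels, cannot be reproduced there by any weight
$\exp(-\tr V(H))$ on Hermitian matrices of the same size.

\end{document}
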